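# Underactuated Source Seeking With a Single Actuator: Sharp Thrust Thresholds and On–Off Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine which single body-fixed actuator allows a planar vehicle with inertia and sideslip to locate a source from one scalar measurement. The vehicle has diagonal inertia and linear damping, both at least as large in sway as in surge. For every actuator we compute a critical thrust, which is zero, infinite or, for an axial thruster, an explicit positive number. Below it, there is an open set of initial states from which no controller can reach the source. Above it, an on–off feedback with no gains makes the vehicle circle so that its closest approach to the source on each lap tends to zero. This holds for noise-free measurements of any radially unbounded $C^2$ field with one critical point and a mild gradient bound. When the critical thrust is zero, every sufficiently small thrust level works from every initial state. For an axial thruster, every level above the critical one works from almost every initial state. Thus a boat with no rudder and no yaw torque can seek a source by surge force alone.

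**Index Terms—** Extremum seeking, planar underactuated vehicles, single actuator, Munk moment, shifted passivity.

## I. Introduction

### A. Motivation

A source seeker has to find the extremum of a field without knowing where it is or which way it points. Wang, Nersesov, Ashrafiuon, Naseradinmousavi and Krstić [1] brought this problem to underactuated boats, which are driven by forces and slip sideways. Their design uses two actuators. An oscillating surge force probes the field, and a constant yaw torque supplies the rotation that lets the boat explore a second direction.

It is natural to ask whether two actuators are needed. The question is practical for a twin-propeller boat that has lost a motor. It is hardest for a symmetric boat with one propeller on its axis, which cannot apply any torque. We show that even this boat can find a source. Above a critical speed, the hydrodynamic Munk moment destabilizes straight motion and the boat falls into a steady turn. Brief interruptions of the thrust then move the turning circle in any desired direction.

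### B. Related Results

*Velocity-Controlled Seekers.* Unicycles have been steered to a source by tuning the forward speed [2], by tuning the turn rate [3], by Lie bracket approximation [4] and by sliding modes [5]. Line-search and scan-and-move strategies appear in [6], [7]. All of these command the turn rate directly or hold it at a prescribed value.

*Force- and Torque-Controlled Seekers.* Symmetric product approximations give practical stability for fully actuated mechanical systems [8] and are the basis of [1]. The designs closest to a single input are those of Suttner and Krstić [9] and Wang [10]. They tune only a yaw torque, but the vehicle has no sideslip, its forward speed is maintained separately, and the field is radially symmetric. The output-feedback guarantees there are local.

*Single Thrusters and Steady Turns.* Controllability of a planar body with very few thrusters is studied in [11], [12], without the sensing constraint. The Munk moment and the course instability it causes are classical [13], and steady turns of ship models are analyzed in [14]. Moving a circular path by modulating its curvature is the mechanism of sperm chemotaxis [15]. Our sufficient-decrease test comes from direct search [16]. We know of no earlier classification of single actuators for source seeking, and of no earlier seeker for a vehicle without any steering input.

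### C. Main Contributions

We consider the vehicles of [1] with diagonal damping, under Assumption 1, and the fields of Assumption 2.

1. We give the critical thrust $F_c$ of every single actuator. Source seeking is impossible below $F_c$, even with full state feedback (Theorem 1), and possible above it from the scalar measurement alone (Theorem 3). Equality is not treated.
2. One switching logic serves all feasible cases. It contains no vehicle or field parameter, and only the thrust level must be in the right range. Convergence is global, or almost global for the axial thruster. The vehicle asymptotically passes through the source on every lap, however large its turning circle, and the field need not be convex.
3. We prove that the self-sustained turn of a rudderless boat is shifted passive on an explicit invariant cone (Proposition 1).
4. For the axial thruster, we show that practical asymptotic stability of rest at the source, the property sought in [1], is unattainable (Proposition 2). Nevertheless, a final model-based maneuver stops the vehicle arbitrarily close to the source, semi-globally (Corollary 1).

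### D. Outline

Section II states the problem and the obstructions. Section III presents the scheme and analyzes it for a general vehicle in a steady turn. Section IV completes the classification. Section V gives an example and Section VI concludes. The Appendix treats the exceptional initial states.

### E. Notation

We identify the plane with $\mathbb C$ and write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$. The letters $C$ and $\mu$ denote positive constants that may change from line to line.

## II. Problem Statement

### A. Model of Planar Vehicles With One Actuator

Let $p\in\mathbb C$ be the position, $\theta$ the heading, and $\nu=(u,v,r)$ the surge, sway and yaw velocities. The equations of motion are

$$\dot p=e^{i\theta}(u+iv),\qquad \dot\theta=r, \tag{1}$$

$$\begin{aligned}
m_1\dot u&=m_2vr-d_1u+b_1F,\\
m_2\dot v&=-m_1ur-d_2v+b_2F,\\
m_3\dot r&=-\Delta\,uv-d_3r+b_3F,
\end{aligned} \tag{2}$$

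where $\Delta=m_2-m_1$. This is the boat of [1] with one scalar input $F$, subject to $|F|\le\bar F$. The vector $b=(b_1,b_2,b_3)$ describes the actuator, and we put $\beta=b_1+ib_2$. The term $-\Delta uv$ is the Munk moment.

**Assumption 1.** All $m_j$ and $d_j$ are positive, $m_2\ge m_1$, and $d_2\ge d_1$.

The inequality $m_2\ge m_1$ only names the axes. The inequality $d_2\ge d_1$ says that the hull is streamlined along the surge axis.

In matrix form, (2) reads $M\dot\nu+\mathsf C(\nu)\nu+D\nu=bF$, with $\mathsf C(\nu)$ skew-symmetric and linear in $\nu$. Hence

$$\tfrac{d}{dt}\big(\tfrac12\nu^\top M\nu\big)=-\nu^\top D\nu+\nu^\top bF. \tag{3}$$

Velocities are therefore bounded, with an ultimate bound independent of the initial state. They decay exponentially when $F=0$.

### B. Control/Optimization Objective

The only measurement is $\rho(p(t))$.

**Assumption 2.** The field $\rho:\mathbb C\to[0,\infty)$ is $C^2$, tends to infinity as $|p|\to\infty$, and has exactly one critical point $p^\star$. Moreover, $|\nabla\rho|\le C(1+\rho)$.

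The last condition says that $h=\ln(1+\rho)$ is globally Lipschitz. We write $h^\star=h(p^\star)$. The objective is to keep $p$ bounded and to achieve, for some $T>0$,

$$\lim_{t\to\infty}\ \min_{t\le s\le t+T}|p(s)-p^\star|=0. \tag{4}$$

The controller should also announce times $t_j\to\infty$ at which $p(t_j)\to p^\star$.

Every actuator belongs to exactly one of the following classes.

| Class | Condition | Critical thrust $F_c$ |
|---|---|---|
| Degenerate | $\beta=0$, or $b_3=\Delta b_1=0$ | $\infty$ |
| Axial | $b_2=b_3=0$ and $\Delta b_1\ne0$ | $\dfrac{d_1}{\lvert b_1\rvert}\sqrt{\dfrac{d_2d_3}{m_1\Delta}}$ |
| Turning | $\beta\neq0$, and $b_3\ne0$ or $\Delta b_1b_2\ne0$ | $0$ |

In the axial case we take $b=(1,0,0)$. This is no loss, since we may rescale $F$ and rotate the body frame by $\pi$.

### C. Shifted Passivity of the Rudderless Boat

Consider the axial case. Put $\lambda_j=d_j/m_j$, $\kappa=\sqrt{m_1\Delta/(m_2m_3)}$, and

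$$U=\kappa u,\qquad W=-\kappa m_2v/m_1,\qquad f=\kappa F/m_1 .$$

Then (2) becomes

$$\dot U=f-\lambda_1U-Wr,\qquad \dot W=Ur-\lambda_2W,\qquad \dot r=UW-\lambda_3r. \tag{5}$$

With $U_*=\sqrt{\lambda_2\lambda_3}$, the thrust $F_c$ corresponds to $f=\lambda_1U_*$.

Let $\sigma=(\lambda_2+\lambda_3)/2$ and $\delta=|\lambda_2-\lambda_3|/2$. Set $P=r+W$. Set $Q=r-W$ if $\lambda_2\ge\lambda_3$, and $Q=W-r$ otherwise. Then

$$\begin{aligned}
\dot U&=f-\lambda_1U-\tfrac14(P^2-Q^2),\\
\dot P&=(U-\sigma)P+\delta Q,\\
\dot Q&=-(U+\sigma)Q+\delta P .
\end{aligned} \tag{6}$$

Define the open cone $\mathcal K=\{PQ>0\}$ if $\delta>0$, and $\mathcal K=\{P\ne0\}$ if $\delta=0$. It has two components $\mathcal K_\pm$, distinguished by the sign of $P$ and exchanged by the reflection $(v,r)\mapsto(-v,-r)$. Since $\delta\ge0$, each component is forward invariant under every thrust history.

Fix $F_0>F_c$, let $f_0=\kappa F_0/m_1$, and put $g_0=f_0-\lambda_1U_*>0$. For $F=F_0$, system (6) has the equilibrium $(U_*,P_*,Q_*)\in\mathcal K_+$ given by

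$$P_*^2=2g_0(\sigma+U_*)/U_*,\qquad Q_*^2=2g_0(\sigma-U_*)/U_* .$$

There $Wr=g_0$, so the boat turns. We use a storage function with logarithmic terms of Volterra type,

$$H=\tfrac12(U-U_*)^2+\tfrac18(P^2+Q^2)-\tfrac14\big(P_*^2\ln P+Q_*^2\ln Q\big),$$

where the $\ln Q$ term is omitted if $\delta=0$. It is bounded below, and its sublevel sets are compact subsets of $\mathcal K_+$.

**Proposition 1.** *In $\mathcal K_+$, for every thrust history,*

$$\dot H\le(U-U_*)(f-f_0)-\lambda_1(U-U_*)^2. \tag{7}$$

*For $F=F_0$, the equilibrium has a Hurwitz linearization and attracts all of $\mathcal K_+$.*

*Proof.* Let $\delta>0$, and put $\tilde U=U-U_*$, $x=P/P_*$, $z=Q/Q_*$. Subtracting the equilibrium relations from (6) gives

$$\frac{\dot P}{P}=\tilde U+\delta\frac{Q_*}{P_*}\Big(\frac zx-1\Big),\qquad
\frac{\dot Q}{Q}=-\tilde U+\delta\frac{P_*}{Q_*}\Big(\frac xz-1\Big).$$

We insert these into $\dot H=\tilde U\dot U+\frac14(P^2-P_*^2)\dot P/P+\frac14(Q^2-Q_*^2)\dot Q/Q$. The cross terms cancel, leaving

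$$\dot H=\tilde U(f-f_0)-\lambda_1\tilde U^2-\tfrac{\delta}{4}P_*Q_*(x-z)^2\Big(1+\frac1{xz}\Big).$$

For $\delta=0$ the same computation gives $-\sigma Q^2/2$ as the last term. This proves (7).

Let $f=f_0$. On an invariant set where $\dot H=0$, we have $U=U_*$ and hence $P^2-Q^2=4g_0$. We also have $x=z$, or $Q=0$ if $\delta=0$. Only the equilibrium qualifies, so LaSalle's principle gives attraction.

With $q=r_*^2/\lambda_2$, the linearization of (5) has characteristic polynomial

$$s^3+(\lambda_1+2\sigma)s^2+2\sigma(\lambda_1+q)s+4\lambda_2\lambda_3q .$$

It is Hurwitz because $\sigma^2\ge\lambda_2\lambda_3$. ∎

Inequality (7) is shifted passivity in the sense of [1], [17]. Here the rotation sustains itself, and no smallness condition is needed.

### D. Obstructions

**Theorem 1.** *Let Assumption 1 hold and let $\bar F<F_c$. For every $p^\star$ and every $\ell>0$, there is a nonempty open set of initial states from which $|p(t)-p^\star|\ge\ell$ for all $t\ge0$ and all measurable inputs with $|F|\le\bar F$.*

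*Proof.* Take $|\nu(0)|\le1$, so that $|\nu(t)|\le C$ by (3). If $\beta=0$, then

$$\tfrac{d}{dt}(m_1^2u^2+m_2^2v^2)=-2(m_1d_1u^2+m_2d_2v^2).$$

The path then has uniformly bounded length, and the claim follows.

In the remaining cases $b_3=0$. We find a unit vector $a$ such that, for every admissible input,

$$|r(t)|\le C|\nu(0)|e^{-\mu t},\qquad \Big|\int_0^t\langle a,u+iv\rangle\Big|\le C. \tag{8}$$

*Case $\Delta=0$.* Here $\dot r=-\lambda_3r$ and

$$b_2d_1u-b_1d_2v=m_1r(b_1u+b_2v)-m_1\tfrac{d}{dt}(b_2u-b_1v).$$

Take $a$ parallel to $b_2d_1-ib_1d_2$.

*Case $\Delta>0$, $b_1=0$.* Here

$$\tfrac{d}{dt}(\Delta m_1u^2+m_2m_3r^2)=-2(\Delta d_1u^2+m_2d_3r^2).$$

So $u$ and $r$ decay exponentially. Take $a=1$.

*Axial case.* Let $\bar U=\kappa\bar F/d_1<U_*$, $E=\max\{|U|-\bar U,0\}$, and $V=\frac12E^2+\frac14(W^2+r^2)$. By (5),

$$\begin{aligned}
\dot V&\le-\lambda_1E^2+\bar U|Wr|-\tfrac12(\lambda_2W^2+\lambda_3r^2)\\
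&\le-\lambda_1E^2-\tfrac12\big(1-\bar U/U_*\big)(\lambda_2W^2+\lambda_3r^2).
\end{aligned}$$

So $v$ and $r$ decay exponentially. Take $a=i$.

Now let $n=\langle a,e^{-i\theta}(p-p^\star)\rangle$. Its derivative differs from $\langle a,u+iv\rangle$ by at most $|r||p-p^\star|$, and $|p-p^\star|$ grows at most linearly. By (8),

$$|n(t)-n(0)|\le C+C|\nu(0)|\big(1+|p(0)-p^\star|\big).$$

Choose $n(0)$ large and then $|\nu(0)|$ small. Then $|p-p^\star|\ge|n|\ge\ell$ for all time, on an open set of initial states. ∎

The next result explains why we ask for (4) instead of stable rest at the source.

**Proposition 2.** *Consider the axial case with any locally bounded thrust. Write $s+in=e^{-i\theta}(p-p^\star)$ and $z_0=|(v(0),r(0))|$. There are $\ell,C>0$ such that every solution with $Cz_0<1$ that stays within distance $\ell$ of $p^\star$ satisfies*

$$|p(t)-p^\star|\ge|n(0)|-Cz_0\qquad\text{for all }t\ge0 .$$

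*Proof.* We have $\dot s=u+rn$ and $\dot n=v-rs$. Let $S=\int_0^tU$. As long as $\int_0^t|r|\le1$, the first equation gives $|S|\le3\kappa\ell$. The variables $\bar P=e^{-S}P$ and $\bar Q=e^SQ$ satisfy

$$\dot{\bar P}=-\sigma\bar P+\delta e^{-2S}\bar Q,\qquad \dot{\bar Q}=-\sigma\bar Q+\delta e^{2S}\bar P .$$

Choose $\ell$ with $\delta e^{6\kappa\ell}<\sigma$. Then $|\bar P|+|\bar Q|$ decays exponentially, so $\int_0^t(|v|+|r|)\le Cz_0<1$. By continuity this bound persists for all time. Integrating $\dot n$ and enlarging $C$ gives the claim. ∎

Thus a rudderless boat that is nearly at rest cannot remove a small lateral error without making an excursion of fixed size.

## III. Steering a Turning Circle

### A. Steerable Turns

In this section the vehicle obeys (1) and

$$\dot\nu=\mathsf f(\nu)+\mathsf bF,\qquad F\in\{0,F_0\}, \tag{9}$$

where $\mathsf f$ is any $C^2$ vector field. The vector $\nu$ may contain further states after $(u,v,r)$.

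Let $\nu^*$ be an equilibrium for $F=F_0$ with $\Omega:=r^*\ne0$ and with Hurwitz Jacobian $A$. Define

$$\xi=\frac{u^*+iv^*}{i\Omega},\qquad R=|\xi|,\qquad L\nu=u+iv-i\xi r,\qquad \Gamma=-L(A+i\Omega I)^{-1}\mathsf b ,$$

where $L$ is extended complex-linearly. At $\nu^*$ the vehicle runs on a circle of radius $R$ with center $p-\xi e^{i\theta}$.

**Definition 1.** Such an equilibrium is a *steerable turn* if $\xi\ne0$ and $\Gamma\ne0$.

To see the meaning of $\Gamma$, put $\tilde\nu=\nu-\nu^*$ and define the corrected center

$$c=p-\xi e^{i\theta}-e^{i\theta}L(A+i\Omega I)^{-1}\tilde\nu .$$

Since $L\nu^*=0$, we have $\frac{d}{dt}(p-\xi e^{i\theta})=e^{i\theta}L\tilde\nu$. Differentiating the last term of $c$ cancels this expression. Hence, for bounded $\nu$,

$$\dot c=e^{i\theta}\big[\Gamma(F-F_0)+O(|\tilde\nu|^2)\big],\qquad p=c+\xi e^{i\theta}+O(|\tilde\nu|). \tag{10}$$

A short interruption of the thrust therefore translates the circle, in a direction selected by its timing. The controller knows none of $\Omega$, $\xi$ and $\Gamma$. It takes its timing from the lowest signal value on the circle.

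### B. Source Seeking Scheme

The scheme runs in stages $k=1,2,\dots$, with

$$\varepsilon_k=2^{-k},\qquad \eta_k=\varepsilon_k/k .$$

The thrust equals $F_0$ except in step 5. Stage $k$ repeats the following *cycle*.

1. **Settle.** Wait $k^2$ time units.
2. **Listen.** For the next $k^2$ time units, sample $h(p)$ with period $\varepsilon_k$. Let $y$ be the smallest sample.
3. **Test.** Pass to stage $k+1$ if the stage has already made $k^22^k$ cuts, or if it had a previous cycle, with value $y'$, and $y>y'-\eta_k$.
4. **Mark.** Otherwise keep sampling until a sample is at most $y+\eta_k$, but for no longer than $k^2$ time units. The instant at which sampling stops is a *mark*.
5. **Cut.** Wait $\sqrt k$ time units, then set $F=0$ for $\varepsilon_k$ time units.

Each stage contains at least one mark, and its duration has an a priori bound. The marks are the announced times.

### C. Convergence Analysis

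**Theorem 2.** *Let Assumption 2 hold. Let $\nu^*$ be a steerable turn of (9), and let $\mathcal C$ be a compact subset of its region of attraction. Consider a closed-loop solution with $\nu(t)\in\mathcal C$ from the start of some stage $k_0$ on. Then $p$ is bounded, $\nu\to\nu^*$, (4) holds with $T=2\pi/|\Omega|$, and $p(t_j)\to p^\star$ along the marks.*

*Measured by the stage index, the convergence of $(p(t_j),\nu(t_j))$ is uniform over solutions with the same $\mathcal C$ and $k_0$ and a common bound on $|p|$ at the start of stage $k_0$.*

*Proof.* All constants below have the stated uniformity. Since stages have bounded duration and the speed is bounded, we may increase $k_0$ so that $k_0^2\ge2T$. Number the cycles by $j$, and let $k$ denote the stage of cycle $j$. Let $y_j$ be the value found in its step 2, and $c_j$ the value of $c$ at the end of its step 1. Define

$$Y(c)=\min_{|x-c|=R}h(x).$$

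This function is globally Lipschitz and radially unbounded. It equals $h^\star$ exactly when $|c-p^\star|=R$.

*Step 1: the effect of one cycle.* While the thrust is on, $|\tilde\nu(t)|\le Ce^{-\mu(t-s)}|\tilde\nu(s)|$ whenever $\nu(s)\in\mathcal C$. Also $e^{-\mu k^2}\le C\varepsilon_k^2$. From the end of step 1 until the cut, both $|\tilde\nu|$ and its integral are therefore $O(\varepsilon_k^2)$. During this time

$$p=c_j+\xi e^{i\theta}+O(\varepsilon_k^2), \tag{11}$$

and $\theta$ advances at the rate $\Omega$, up to a total error $O(\varepsilon_k^2)$.

The cut raises $|\tilde\nu|$ to $O(\varepsilon_k)$, after which it decays exponentially. In particular $\nu\to\nu^*$, and the quadratic term in (10) contributes $O(\varepsilon_k^2)$ between $c_j$ and $c_{j+1}$.

If cycle $j$ makes no cut, then $c_{j+1}=c_j+O(\varepsilon_k^2)$. If it does, let $N_j=\xi e^{i\theta(t_j)}/R$ be the outward normal at its mark. Then (10) gives

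$$c_{j+1}=c_j+\gamma\varepsilon_ke^{i\phi_k}N_j+O(\varepsilon_k^2), \tag{12}$$

where $\gamma=F_0|\Gamma|$ and $\phi_k=\Omega\sqrt k+\arg(-\Gamma/\xi)$.

*Step 2: boundedness.* The samples in step 2 cover the circle with spacing $O(\varepsilon_k)$. Since $h$ is globally Lipschitz, (11) gives $|y_j-Y(c_j)|\le C\varepsilon_k$. Hence $|y_{j+1}-y_j|\le C\varepsilon_k$.

By the test, the sequence $y_j$ can increase only at the first and the last cycle of a stage. Summing a geometric series gives

$$y_{j'}\le y_j+C\varepsilon_k\qquad\text{for all }j'\ge j. \tag{13}$$

So the $y_j$ are bounded, and the $c_j$ lie in a compact set.

On that set we may use that $h$ is $C^2$. Its derivative along the circle vanishes at a minimizer, so

$$|y_j-Y(c_j)|\le C\varepsilon_k^2. \tag{14}$$

The same estimate applies to the sampling window of step 4. As $\varepsilon_k^2=o(\eta_k)$, for large $k$ the mark is triggered by a low sample and not by the time limit. With $x_j=c_j+RN_j$, we obtain

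$$h(p(t_j))\le y_j+\eta_k,\qquad h(x_j)\le y_j+\eta_k+C\varepsilon_k^2\le Y(c_j)+2\eta_k. \tag{15}$$

*Step 3: the gradient at the lowest point.* Suppose that the circle with center $c$ misses $p^\star$. Put $\varsigma(c)=1$ if $p^\star$ is inside it and $\varsigma(c)=-1$ otherwise. We claim that every minimizer $x=c+RN$ of $h$ on the circle satisfies

$$\nabla h(x)=\varsigma(c)\,|\nabla h(x)|\,N\ne0. \tag{16}$$

The gradient is normal to the circle, and it is nonzero since $x\ne p^\star$. By Assumption 2, the steepest descent curve from $x$ converges to $p^\star$. After its starting point it has $h<Y(c)$, so it never meets the circle again. It must therefore leave $x$ on the side that contains $p^\star$. This proves (16). Note that the sign is the same at all minimizers, so ties do no harm.

*Step 4: descent.* Fix $\alpha>0$, and call cycle $j$ *high* if $Y(c_j)\ge h^\star+\alpha$. By (15), (16) and compactness, there is $g>0$ such that, at the marks of high cycles in late stages,

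$$\varsigma(c_j)\langle\nabla h(x_j),N_j\rangle\ge g,\qquad \langle\nabla h(x_j),iN_j\rangle=o(1).$$

The second estimate is uniform as $k\to\infty$.

Suppose that a high cycle makes a cut and that $\varsigma(c_j)\cos\phi_k\le-\frac12$. The point $x_j+c_{j+1}-c_j$ lies on the new circle. By (12), (14) and (15), for large $k$,

$$\begin{aligned}
y_{j+1}&\le h(x_j+c_{j+1}-c_j)+C\varepsilon_k^2\\
&\le y_j+\eta_k-\tfrac13\gamma g\varepsilon_k+C\varepsilon_k^2\ \le\ y_j-\eta_k .
\end{aligned} \tag{17}$$

The sequence $\phi_k$ is unbounded and its increments tend to zero. Given a large $k$, we can thus choose $k'>k$ such that $\cos\phi_l\ge\frac12$ for some $l\in[k,k']$ and $\cos\phi_l\le-\frac12$ for another.

Assume that all cycles of stages $k,\dots,k'$ are high. Then $\big||c_j-p^\star|-R\big|\ge\alpha/C$ throughout. Since the center moves in steps $O(\varepsilon_k)$, the sign $\varsigma(c_j)$ stays constant. One of these stages, say $l$, therefore has $\varsigma\cos\phi_l\le-\frac12$.

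By (17), stage $l$ can end only by exhausting its $l^22^l$ cuts. It then lowers $y_j$ by at least $(l^22^l-1)\eta_l\ge l-1$. For large $k$ this is impossible, because the $y_j$ are bounded and nonnegative.

*Step 5: conclusion.* Some cycle in stages $k,\dots,k'$ is thus not high. By (13) and (14), $y_j\le h^\star+\alpha+C\varepsilon_k$ after stage $k'$. Since $\alpha$ is arbitrary, $y_j\to h^\star$, uniformly in the stated sense.

Now (15) gives $p(t_j)\to p^\star$, and (14) gives $|c_j-p^\star|\to R$. Finally, over an interval of length $T$ the displacement of $c$ tends to zero and the change of $\theta$ tends to $\pm2\pi$. Together with (10), this proves (4). ∎

## IV. Source Seeking for Single-Actuator Vehicles

### A. Existence of Steerable Turns

We return to the model (2).

**Proposition 3.** *Let Assumption 1 hold. For a turning actuator and every sufficiently small $F_0>0$, there is a steerable turn that attracts all velocities. For the axial actuator and every $F_0>F_c$, the equilibrium of Proposition 1 and its mirror image are steerable turns.*

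*Proof.* For small $F_0$, the implicit function theorem gives an equilibrium $\nu^*=F_0D^{-1}b+O(F_0^2)$. Its Jacobian is close to $-M^{-1}D$ and hence Hurwitz. As in [1, Prop. 1],

$$\tfrac{d}{dt}\big(\tfrac12\tilde\nu^\top M\tilde\nu\big)=-\tilde\nu^\top D\tilde\nu-\tilde\nu^\top\mathsf C(\tilde\nu)\nu^*,$$

which is negative definite for small $F_0$. So the equilibrium is globally attractive.

For a turning actuator, $\beta\ne0$ gives $u^*+iv^*\ne0$. We also have $r^*\ne0$: either $b_3\ne0$, or $d_3r^*=-\Delta u^*v^*\ne0$. In the axial case, Section II-C gives the Hurwitz property and $u^*r^*\neq 0$. It remains to prove $\Gamma\ne0$.

We drop the stars on $u,v,r$. By definition $\Gamma=L\zeta$, where $-ir\zeta=A\zeta+M^{-1}b$. Write

$$\zeta=\chi\nu^*+(\hat u,\hat v,0),\qquad 1=\chi F_0+\hat F,$$

with complex $\chi,\hat u,\hat v,\hat F$. Then $\Gamma=\hat u+i\hat v$. Subtracting $\chi$ times the equilibrium equations from the linearization of (2) yields

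$$\begin{aligned}
-irm_1(\chi u+\hat u)&=m_2r(\chi v+\hat v)-d_1\hat u+b_1\hat F,\\
-irm_2(\chi v+\hat v)&=-m_1r(\chi u+\hat u)-d_2\hat v+b_2\hat F,\\
-im_3r^2\chi&=-\Delta(\chi uv+u\hat v+v\hat u)+b_3\hat F .
\end{aligned}$$

Suppose that $\Gamma=0$, so that $\hat v=i\hat u$. The first equation plus $i$ times the second gives $\beta\hat F=(d_1-d_2)\hat u$. Hence $\hat u=\beta\tau$ and $\hat F=(d_1-d_2)\tau$ for some $\tau\in\mathbb C$. The first equation minus $i$ times the second, and the third equation, then read

$$\begin{aligned}
ir(m_1u-im_2v)\,\chi&=\big[d_2b_1+id_1b_2-i(m_1+m_2)\beta r\big]\tau,\\
(\Delta uv-im_3r^2)\,\chi&=\big[b_3(d_1-d_2)-\Delta\beta(v+iu)\big]\tau .
\end{aligned}$$

Since $\chi F_0+\hat F=1$, the pair $(\chi,\tau)$ is nonzero. Therefore

$$\begin{aligned}
&\big[d_2b_1+id_1b_2-i(m_1+m_2)\beta r\big](\Delta uv-im_3r^2)\\
&\qquad=ir(m_1u-im_2v)\big[b_3(d_1-d_2)-\Delta\beta(v+iu)\big].
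\end{aligned} \tag{18}$$

*Case $b_2\ne0$.* The real part of the left side of (18) minus the right side is

$$b_2F_0^2\left[\frac{\Delta b_1^2}{d_1}+\frac{d_1m_3b_3^2}{d_3^2}+\frac{m_2(d_2-d_1)b_3^2}{d_2d_3}\right]+O(F_0^3).$$

The bracket is positive for a turning actuator. So (18) fails for small $F_0$.

*Case $b_2=0$.* Here $v=-m_1ur/d_2$ exactly. Divide (18) by $b_1r$. Its imaginary part becomes

$$m_1u\,b_3(d_2-d_1)/b_1=d_2m_3r. \tag{19}$$

In the axial case $b_3=0$ and $r\ne0$, so (19) fails for every $F_0>F_c$. Otherwise, we use (19) to eliminate $b_3$ from the real part and obtain

$$\Delta m_1u^2\big(2-m_1m_2r^2/d_2^2\big)+(m_1+2m_2)m_3r^2=0 .$$

This is impossible for small $r\ne0$, and hence for small $F_0$. ∎

### B. Global Convergence

**Theorem 3.** *Let Assumptions 1 and 2 hold, and apply the scheme of Section III-B to (1)–(2).*

1. *For a turning actuator, let $F_0>0$ be sufficiently small, depending only on the vehicle. Take any initial state.*
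2. *For the axial actuator, let $F_0$ be any value above $F_c$. Take any initial pose and any initial velocity outside a set $\mathcal N$. The set $\mathcal N$ has Lebesgue measure zero, is disjoint from $\mathcal K$, and does not depend on the field or the pose.*

*In both cases $p$ is bounded, (4) holds, and $p(t_j)\to p^\star$ along the marks. In particular, whenever $\bar F>F_c$, the objective is achieved with an input that takes only the values $0$ and $F_0\le\bar F$.*

*Proof.* In case 1 the velocity is bounded by (3), and the region of attraction is $\mathbb R^3$. Proposition 3 and Theorem 2 give the result.

In case 2, Lemma 1 of the Appendix provides $\mathcal N$ and shows that the velocity enters $\mathcal K$. By symmetry we may assume that it enters $\mathcal K_+$, where it then remains. By Propositions 1 and 3 and Theorem 2, it suffices to show that $H$ stays bounded.

Put $\tilde U=U-U_*$. By (3), there is $C_1$ with $|\tilde U|\le C_1$ and $|\dot U|\le C_1$. By (7), $H$ does not increase while the thrust is on. Consider a cut in stage $k$ that starts at time $t$, and let $a=|\tilde U(t)|$. During the cut, $H$ increases by at most $f_0\varepsilon_k(a+C_1\varepsilon_k)$.

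On the preceding interval of length $a/(2C_1)\le\frac12$, the thrust is on and $|\tilde U|\ge a/2$. There $H$ decreases by at least $\lambda_1a^3/(8C_1)$. These intervals are disjoint for different cuts. Except possibly for the first cut, they all occur after entry into $\mathcal K_+$. The net increase per cut is thus at most

$$\sup_{a\ge0}\Big[f_0\varepsilon_ka-\frac{\lambda_1a^3}{8C_1}\Big]+f_0C_1\varepsilon_k^2\le C\varepsilon_k^{3/2}.$$

Stage $k$ has at most $k^22^k$ cuts, and $\sum_kk^22^k\varepsilon_k^{3/2}<\infty$. Hence $H$ is bounded. The bound is uniform over compact sets of initial velocities in $\mathcal K_+$. ∎

**Remark 1.** An exceptional set is unavoidable in the axial case. The set $\{v=r=0\}$ is invariant under every thrust history, so a perfectly symmetric start never turns. If $\lambda_2>\lambda_3$, however, $\mathcal K$ contains every velocity with zero sway and nonzero yaw rate, however small.

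### C. Coming to Rest

**Corollary 1.** *In the setting of Theorem 3, let $\epsilon>0$. Let $\mathcal S$ be a compact set of initial states, with velocities in $\mathcal K$ in the axial case. There exist a finite on–off schedule, depending only on the vehicle, $F_0$ and $\epsilon$, and a stage number $k$, depending also on $\rho$ and $\mathcal S$, with the following property.*

*If the scheme is run until the first mark of stage $k$, the schedule is then applied, and the thrust is then left off, every solution starting in $\mathcal S$ satisfies*

$$\nu(t)\to0,\qquad \lim_{t\to\infty}|p(t)-p^\star|\le\epsilon .$$

*Proof.* With $F=0$ the vehicle coasts to a point that depends continuously on its state, by (3). Suppose that it coasts from the steady turn with center $c$ and $\theta\in2\pi\mathbb Z$. It then stops at $c+\xi'$, for a constant $\xi'$.

Start on the steady turn with $c=0$ and $\theta=0$, so that $p=\xi$. Make $n$ well-separated cuts, each of length $|\xi-\xi'|/(n\gamma)$. Time them so that $-\Gamma e^{i\theta}$ points along $\xi-\xi'$. By (10), the center moves to $\xi-\xi'+O(1/n)$. Then wait until $|\tilde\nu|\le1/n$ and $\theta\in2\pi\mathbb Z$, and switch off. For large $n$, the vehicle stops within $\epsilon/2$ of its starting point $\xi$.

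By invariance under rigid motions, this fixed schedule has the same effect from every pose. In the axial case it also works for the mirror turn. By continuity, it stops the vehicle within $\epsilon$ of $p^\star$ whenever it starts with $p$ close enough to $p^\star$ and $\nu$ close enough to the turn. The uniformity in Theorem 2 and in the proof of Theorem 3 provides a single suitable $k$ for all of $\mathcal S$. ∎

## V. Example

The boat simulated in [1] has

$$(m_1,m_2,m_3)=(1.412,\,1.982,\,0.354),\qquad (d_1,d_2,d_3)=(3.436,\,12.99,\,0.864).$$

It satisfies Assumption 1, and the quadratic field used there satisfies Assumption 2.

If the yaw torque is removed, the critical thrust is $F_c\approx12.83$. For comparison, the first simulation in [1] begins with a surge force of $95$. With $F_0=20$, the boat settles into a turn with $u^*\approx3.73$, $|\Omega|\approx3.0$ and $R\approx1.3$. Theorem 3 applies from almost every initial state, including all those with $|r|>1.51|v|$.

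If the boat instead has one propeller mounted off its axis, then $b=(1,0,b_3)$ with $b_3\ne0$. It seeks the source with arbitrarily small thrust from every initial state, including rest. These figures are evaluations of the formulas above, not simulations.

## VI. Conclusions

Under Assumptions 1 and 2, we have found the critical thrust of every single actuator for source seeking. Apart from an explicit degenerate class, one actuator with an on–off switch is enough. The yaw torque in surge force tuning can be dropped when sway inertia exceeds surge inertia and the thrust exceeds $d_1\sqrt{d_2d_3/(m_1(m_2-m_1))}$.

The case $\bar F=F_c$ and hulls with $d_2<d_1$ remain unclassified. The analysis assumes a static field, exact measurements and still water. The waiting times of the scheme are chosen to avoid all tuning, and we claim no convergence rate.

## Appendix: The Exceptional Initial Velocities

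Call an input *admissible* if it results from some sequence of outcomes of steps 3 and 4 of the scheme. The following argument is of the kind used for data-rate theorems [18]: the scheme makes decisions too rarely to hold a set of positive measure near an unstable direction.

**Lemma 1.** *In the axial case, let $\mathcal N$ be the set of initial velocities for which some admissible input never brings the solution into $\mathcal K$. Then $\mathcal N$ has measure zero.*

*Proof.* If $\delta=0$, then $\mathcal N=\{P=0\}$. Let $\delta>0$.

*Counting inputs.* The outcome of a cycle in stage $k$ can be encoded in $O(k)$ bits, and the cycle lasts at least $2k^2$ time units. For any $k_1$, the stages before $k_1$ need a bounded number of bits. The later cycles completed by time $t$ need $O(t/k_1)$ bits, and the cycle in progress needs $O(\sqrt t)$ bits. Hence admissible inputs have only $e^{o(t)}$ distinct restrictions to $[0,t]$.

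*Location of exceptional solutions.* By (6),

$$\tfrac{d}{dt}(PQ)=-2\sigma PQ+\delta(P^2+Q^2).$$

A solution that avoids $\mathcal K$ therefore has either $P=Q=0$, which is a null set of initial velocities, or $PQ<0$ for all time. On each of the two quadrants with $PQ<0$, use the coordinates $U$, $\psi=\frac12\ln|P/Q|$ and $w=-PQ$. They satisfy

$$\dot\psi=U+\delta\sinh2\psi,\qquad \dot w=-2(\sigma+\delta\cosh2\psi)w,\qquad \dot U=f-\lambda_1U-\tfrac12w\sinh2\psi .$$

By (3), eventually $|U|\le B$, where $B$ is independent of the solution. From then on $\delta|\sinh2\psi|\le B$, since otherwise $\psi$ would escape in finite time. Also $w\to0$. So for any $w_0>0$, the solution eventually stays in the box

$$\mathcal B=\{|U|\le B,\ \ \delta|\sinh2\psi|\le B,\ \ 0<w\le w_0\}.$$

*Expansion.* Consider two solutions in $\mathcal B$ with the same input. Put

$$X=|\psi-\psi'|,\qquad Z=|U-U'|+\frac{B}{4\delta\sigma}|w-w'| .$$

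The equations give, almost everywhere,

$$\dot X\ge2\delta X-Z,\qquad \dot Z\le Cw_0X,$$

with $C$ independent of $w_0$. Fix $w_0$ with $Cw_0\le\delta^2$. Then $\frac{d}{dt}(\delta X-Z)\ge\delta(\delta X-Z)$.

Since $X$ is bounded in $\mathcal B$, two solutions that share $(U,w)$ at time $n$ and stay in $\mathcal B$ on $[n,t]$ satisfy $X(n)\le Ce^{-\delta(t-n)}$.

*Measure.* For integers $t>n$, let $\mathcal E_{n,t}$ be the set of states at time $n$ that some admissible input keeps in $\mathcal B$ on $[n,t]$. It is a finite union of relatively closed subsets of $\mathcal B$. Its intersection with each line in the $\psi$ direction has measure at most $e^{o(t)}e^{-\delta(t-n)}$. By Fubini's theorem, $\mathcal E_n=\bigcap_t\mathcal E_{n,t}$ is null.

There are finitely many admissible inputs on $[0,n]$, and the flow of each is a diffeomorphism onto its image. So $\mathcal N$ is contained in $\{P=Q=0\}$ together with countably many null preimages of the sets $\mathcal E_n$. ∎
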